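# Monotone Matching: A Dimension Barrier and the Cost of Crossing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor matching in triple-differences designs can dispense with bias correction when the model is smooth and there are at most three continuous covariates. We ask whether a better matching rule can raise this limit. Call a rule *monotone* if adding a treated unit never lowers the weight of a comparison unit. With fixed metric and tuning, nearest-neighbor, kernel, greedy and optimal matching are monotone. We show that every monotone rule has worst-case mean absolute bias at least of order $n^{-2/q}$ with $q$ covariates, even for affine densities and quadratic trends. We then determine how far a rule must depart from monotonicity to do better. Suppose that trends are $p$-Hölder with $p\ge2$, and that densities on the unit cube are continuous and bounded above and below. Allow a treated unit to remove, on average, weight $\eta$ from the comparison units, where $\eta$ is polynomially small in $n$. The minimax bias over outcome-free weighting rules then has exact order $n^{-2/q}(1+\eta n^{2/q})^{-(p-2)/2}$. It is attained by a procedure with nonnegative weights within the framework of Liu (2026). For $q\ge4$ and $p>q/2$, uniformly root-$n$ negligible bias is possible if and only if $\eta\gg n^{-(2p-q)/(q(p-2))}$.

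## 1 Introduction

Matching is a transparent way to adjust a triple-differences design for covariates. Liu (2026) matches the treated subgroup to each of the three untreated subgroups and proves a central limit theorem for a general class of matching procedures. The theorem is centered at a matching bias $B$. Drawing on Viel et al. (2025), Liu notes that suitably tuned nearest-neighbor and kernel matching make $B$ negligible with at most three continuous covariates, and offers a regression correction for other cases. The class contains many other procedures. Is the limit of three a feature of these two algorithms, or of matching itself?

The answer depends on the constant in Liu's stability condition. That condition bounds the total change in the weights caused by one observation. Deleting a treated unit must change the weights by at least one in $\ell_1$ norm, because their sum falls by one. In each of Liu's examples the change is exactly one (see the proof of Lemma 10 there). In general it equals $1+2D_i$, where $D_i$ is the weight that the arrival of treated unit $i$ takes away from comparison units. We call $D_i$ the *displacement*, and call a rule *monotone* if its displacement is zero.

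We first show that the limit of three holds for every monotone rule, up to an arbitrary choice of algorithm. On an explicit parametric family with $q$ covariates, the worst-case value of $E|B|$ is at least $cn^{-2/q}$. For $q\ge5$, any monotone rule in Liu's class has a fixed distribution in this family at which the coverage of its uncorrected confidence interval tends to zero along a subsequence. For $q\ge5$ and Hölder trends, the exponent $2/q$ also survives outcome-free selection among $2^{n^{o(1)}}$ rules that match each treated unit separately.

We then find the exact cost of crossing this barrier. Let the trends be $p$-Hölder with $p\ge2$, and let the densities be continuous and bounded above and below. If the average displacement is at most $\eta\le n^{-\kappa}$ for a fixed $\kappa>0$, the minimax bias has order
$$
r_n(\eta)=n^{-2/q}\,\bigl(1+\eta n^{2/q}\bigr)^{-(p-2)/2}. \tag{1}
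$$
The lower bound allows negative weights. The upper bound is attained by nonnegative weights that satisfy all of Liu's conditions. For example, with four covariates and any $p>2$, uniformly negligible bias requires $\eta\gg n^{-1/2}$, and this amount suffices.

### 1.1 Related Literature and Contribution

This paper relates to three strands of literature. The first studies the bias of particular algorithms. Abadie and Imbens (2006) obtain the order $n^{-2/q}$ for nearest-neighbor matching, and Viel et al. (2025) treat boundaries and a growing number of neighbors. Jin (2026) proves that optimal pair matching with quadratic cost has negligible bias for $q\le3$, and gives a counterexample for each $q\ge4$. For randomized experiments, Cytrynbaum (2026) gives a lower bound that holds for every pairing rule. Our bound on bias covers matching with and without replacement by one argument, and every other monotone rule as well. For its own algorithm, Jin's counterexample is stronger in one respect: it uses a fixed distribution along the full sequence, even at $q=4$.

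The second strand constructs estimators with smaller bias. Wang and Zubizarreta (2023) obtain root-$n$ consistency by matching for aggregate balance. Holzmann and Meister (2024) obtain bias of order $n^{-p/q}$ with signed local polynomial weights. Arbour et al. (2025) penalize negative weights to limit extrapolation. It is therefore known that the barrier can be crossed. We identify a property that any rule must give up to cross it, and determine by how much. Our procedure combines barycentric weights, in the spirit of Abadie and L'Hour (2021), with the linear calibration of Deville and Särndal (1992).

The third strand supplies the ideas behind our lower bound. Korovkin (1960) used linear and quadratic test functions to limit the accuracy of positive linear operators. Harten et al. (1976) proved an accuracy barrier for nonlinear monotone difference schemes. Crandall and Tartar (1980) linked monotonicity to $\ell_1$ contraction, and our definition parallels house monotonicity in apportionment (Balinski and Young, 1982). Matching weights can depend nonlinearly on the treated sample, so Korovkin's argument does not apply directly. We apply it to the derivative of the expected imbalance, computed as in Russo (1981), and integrate by parts as in the van Trees inequality (Gill and Levit, 1995).

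Section 2 defines displacement, Section 3 establishes the barrier, and Section 4 gives the procedure and the minimax rate. Section 5 concludes, and the appendix contains all proofs.

## 2 Setup, Estimand, and Displacement

### 2.1 Motivating Example

Place one treated unit and one comparison unit at each of $0$, $1/2$ and $1$. The weights $(1,1,1)$ give exact balance. Now add a treated unit at $1/4$. The only weights that balance $1$, $x$ and $x^2$ are $(11/8,\,7/4,\,7/8)$. They are positive, but the third has fallen by $1/8$.

Some decrease is unavoidable. If the changes $K_j$ preserve all three balances, then $\sum_jK_j(X_j-1/4)^2=0$, so some $K_j$ is negative. Our lower bounds extend this observation to rules that achieve balance only approximately and on average.

### 2.2 Econometric Setup

We observe $n$ independent copies of $(\Delta Y,G,S,X)$. Here $\Delta Y$ is the outcome change at a fixed event time, $G$ and $S$ indicate exposure and eligibility, and $X\in\mathcal X=[0,1]^q$. Subgroup $\mathcal I_{gs}$ has $n_{gs}$ units, and $\mathcal I_{11}$ is treated. Let $\pi_{gs}(x)$ be the joint density of $(G,S,X)$, and let $\mu_{gs}(x)=E[\Delta Y\mid G=g,S=s,X=x]$. Fix $p\ge2$, $0<\epsilon\le1/20$ and $\Lambda\ge3q$, and put $\bar p=\lceil p\rceil-1$.

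**Assumption 1 (Model $\mathcal P$).**

(i) Each $\pi_{gs}$ is continuous, and $\epsilon\le\pi_{gs}\le1/\epsilon$.

(ii) Each $\mu_{gs}$ and its partial derivatives up to order $\bar p$ are bounded by $\Lambda$. Those of order $\bar p$ are $(p-\bar p)$-Hölder with constant $\Lambda$.

(iii) The identification and outcome conditions of Liu (2026, Assumptions 1, 3 and 6) hold. These are no anticipation, conditional parallel gaps, Lipschitz conditional means and variances, variances bounded away from zero, and bounded conditional fourth moments.

The average effect on the treated is then $\tau=E[(\mu_{11}-\mu_{01}-\mu_{10}+\mu_{00})(X)\mid G=S=1]$.

Consider one pairing of $\mathcal T=\mathcal I_{11}$ with an untreated subgroup $\mathcal C$. A *weighting rule* assigns integrable real weights $w_j(\mathcal T,\mathcal C)$ to $j\in\mathcal C$, with $\sum_jw_j=|\mathcal T|$. The weights may depend on $n$ and on the indices and covariates of the units in $\mathcal T$ and $\mathcal C$. The imbalance in a function $f$ is
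$$
N(f)=\sum_{j\in\mathcal C}w_jf(X_j)-\sum_{i\in\mathcal T}f(X_i).
$$
If either subgroup is empty, the weights and the imbalance are zero. The estimator and its matching bias are
$$
\widehat\tau=\frac1{n_{11}}\Bigl(\sum_{\mathcal I_{11}}\Delta Y_i-\sum_{\mathcal I_{01}}w_j\Delta Y_j-\sum_{\mathcal I_{10}}w_j\Delta Y_j+\sum_{\mathcal I_{00}}w_j\Delta Y_j\Bigr),
$$
$$
B=-\frac{N_{01}(\mu_{01})+N_{10}(\mu_{10})-N_{00}(\mu_{00})}{n_{11}},
$$
where subscripts identify the pairing and $0/0=0$. The following is Assumption 5 of Liu (2026). We impose it only where stated.

**Assumption 2 (Regular matching).** In each pairing:

(i) $w_j=\sum_{i\in\mathcal T}w_{ij}$, where the $w_{ij}$ are nonnegative, permutation equivariant functions of the two subgroups' covariates, and $\sum_jw_{ij}=1$.

(ii) $E[\sum_jw_{ij}\|X_j-X_i\|\mid i\in\mathcal T]=o(1)$.

(iii) $E[w_j^{4+\delta}\mid j\in\mathcal C]=O(1)$ for some $\delta>0$.

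(iv) $E[(\sum_{j\in\mathcal C\setminus\{1\}}|w_j-w_j^{(1)}|)^4]=O(1)$, where $w^{(1)}$ is computed after replacing observation 1 by an independent copy.

Under Assumptions 1 and 2, Theorems 2 and 4 of Liu (2026) provide a variance estimator $\widehat V$ such that
$$
\widehat V^{-1/2}\sqrt{n_{11}}\,(\widehat\tau-\tau-B)\xrightarrow{d}\mathcal N(0,1),\qquad \widehat V+\widehat V^{-1}=O_P(1). \tag{2}
$$
We call $\widehat\tau\pm z_{1-\alpha/2}(\widehat V/n_{11})^{1/2}$ the *uncorrected interval*.

For $i\in\mathcal T$, define the marginal weights and the displacement by
$$
K_{ij}=w_j(\mathcal T,\mathcal C)-w_j(\mathcal T\setminus\{i\},\mathcal C),\qquad D_i=\sum_j\max(-K_{ij},0),
$$
holding $n$ fixed in the rule. When $\mathcal C\ne\emptyset$, we have $\sum_jK_{ij}=1$ and $\sum_j|K_{ij}|=1+2D_i$. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal C$ and its covariates. The *average displacement* and the *weight noise* are
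$$
\mathsf D=E\Bigl[\frac1n\sum_{i\in\mathcal T}D_i\Bigr],\qquad \mathsf V=E\Bigl[\frac1n\sum_{j\in\mathcal C}\operatorname{Var}(w_j\mid\mathcal F)\Bigr].
$$
The ideal weight $\pi_{11}(X_j)/\pi_{gs}(X_j)$ is $\mathcal F$-measurable, so $\mathsf V$ is a lower bound on the mean squared distance from it. Matching to $M$ nearest neighbors has $\mathsf V=O(1/M)$.

A rule is *unit-by-unit* if $w_j=\sum_{i\in\mathcal T}k_j(X_i)$, where the functions $k_j\ge0$ sum to one and are determined by the comparison sample. Such rules are monotone. Appendix A shows that greedy and optimal matching without replacement are monotone too.

## 3 Diagnosis of Monotone Matching

### 3.1 The Dimension Barrier

Let $a=1/(150q)$, and define the $\mathbb R^{q+1}$-valued functions $\gamma(x)=a(1,-2x)$ and $\phi(x)=(\|x\|^2,x)$. For $\theta$ and $\xi$ in the closed unit ball, set
$$
\pi_{11}=0.1+\theta'\gamma,\qquad \pi_{10}=0.3-\theta'\gamma,\qquad \pi_{01}=\pi_{00}=0.3. \tag{3}
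$$
Let $\Delta Y=S\mu(X)+U$, where $\mu=\xi'\phi$ and $U$ is an independent standard normal. The treatment has no effect, and $S\mu(X)$ is an eligibility-specific trend. These distributions form a family $\mathcal P_0\subset\mathcal P$. They are favorable to matching: each untreated subgroup is everywhere more than twice as dense as the treated subgroup.

**Theorem 1.** There is $c=c(q)>0$ with the following properties, where $\mathsf D$ and $\mathsf V$ refer to the pairing with $\mathcal I_{01}$.

**(I)** For every $n\ge2$, a rule with $\mathsf D\le cn^{-2/q}$ on $\mathcal P_0$ satisfies
$$
\sup_{\mathcal P_0}E|B|\ge cn^{-2/q}.
$$

**(II)** For every $n\ge2$ and $M\ge1$, a rule with $\mathsf V\le1/M$ and $\mathsf D\le c(M/n)^{2/q}$ on $\mathcal P_0$ satisfies
$$
\sup_{\mathcal P_0}E|B|\ge c(M/n)^{2/q}.
$$

**(III)** Let $q\ge5$. Suppose that the hypothesis of (I) holds for all large $n$, and that Assumption 2 holds at each point of $\mathcal P_0$. Then there are a fixed $P\in\mathcal P_0$ and a subsequence along which $\sqrt n|\widehat\tau-\tau|\to\infty$ in probability. Along it, the coverage of the uncorrected interval tends to zero.

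By (I), no monotone rule has $\sup_{\mathcal P_0}\sqrt nE|B|\to0$ when $q\ge4$. Part (II) is informative in lower dimensions. A monotone rule with uniformly negligible bias can reduce its weight noise to $1/M$ only if $M=o(n^{1-q/4})$. For $q=2$ and $q=3$, these are the ranges $M=o(n^{1/2})$ and $M=o(n^{1/4})$ that Viel et al. (2025) obtain for nearest neighbors.

### 3.2 Data-Driven Tuning

A bandwidth or Mahalanobis matrix computed from the treated sample can make a rule non-monotone. For unit-by-unit rules, limited tuning of this kind does not improve the exponent.

**Theorem 2.** Let $q\ge5$ and $1\le b_n=n^{o(1)}$. Suppose that the weights for $\mathcal I_{01}$ come from one of $2^{b_n}$ unit-by-unit rules, selected by any function of the subgroup labels and covariates. Then $\sup_{\mathcal P}E|B|\ge n^{-2/q-o(1)}$.

For example, a fixed number of tuning parameters, each rounded to a grid of polynomial size, gives $b_n=O(\log n)$.

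## 4 Calibrated Matching: Estimation and Inference

### 4.1 Estimation

Partition $\mathcal X$ into cubic cells $Q$ with centers $z_Q$ and side $H$, where $1/H$ is an integer. Write $i\in Q$ when $X_i\in Q$, reserving $i$ for treated units and $j$ for comparison units. Each pairing is processed in two steps. Nearest units are defined by the sup norm, and ties have probability zero.

*Step 1: Matching.* For a treated unit $i\in Q$, find the nearest comparison unit in each of the $2^q$ open orthants at $X_i$. If all exist and are closer to $X_i$ than $\partial Q$ is, give them the convex weights $k_{ij}$ of least Euclidean norm with $\sum_jk_{ij}X_j=X_i$. Such weights exist, because no open half-space with $X_i$ on its boundary meets all the orthants. Otherwise, give weight one to the nearest comparison unit in $Q$, or to the nearest overall if $Q$ has none. Put $v_j=\sum_ik_{ij}$.

*Step 2: Calibration.* In cell $Q$, let $m_Q$ be the number of treated units. Let $\psi(x)$ list the monomials of degree at most $\bar p$ in $(x-z_Q)/H$, and write $\psi_j=\psi(X_j)$. Compute
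$$
\Gamma=\sum_{j\in Q}v_j\psi_j\psi_j',\qquad \beta=\sum_{i\in Q}\psi_i-\sum_{j\in Q}v_j\psi_j,\qquad \lambda=\Gamma^{-1}\beta,\qquad \omega=\max_{j\in Q}|\lambda'\psi_j|.
$$
If every cell has invertible $\Gamma$ and $\omega\le1$, set, for $i$ and $j$ in the same cell,
$$
w_{ij}=(1-\omega)k_{ij}+\frac{v_j(\omega+\lambda'\psi_j)}{m_Q},\qquad w_j=v_j(1+\lambda'\psi_j). \tag{4}
$$
Otherwise keep the Step 1 weights.

The weights in (4) are nonnegative. The constant coordinate of $\Gamma\lambda=\beta$ gives $\sum_{j\in Q}v_j\lambda'\psi_j=0$, so $\sum_jw_{ij}=1$. Moreover, $\sum_{j\in Q}w_j\psi_j=\sum_{i\in Q}\psi_i$, so polynomials of degree $\bar p$ are balanced in each cell.

### 4.2 Asymptotic Theory

Write $h=n^{-1/q}$ for the typical distance between neighbors.

**Theorem 3.** Suppose that $nH^q\ge n^{\kappa'}$ for a fixed $\kappa'>0$. There is a constant $C$, not depending on $n$ or $H$, such that for large $n$ calibrated matching satisfies
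$$
\sup_{\mathcal P}\mathsf D\le Ch^2/H^2,\qquad \sup_{\mathcal P}E|B|\le Ch^2H^{p-2}.
$$
It satisfies Assumption 2, and the mean discrepancy in (ii) is $O(h)$. Step 1 alone with $H=1$ is monotone, satisfies Assumption 2, and has $\sup_{\mathcal P}E|B|\le Ch^2$.

Smaller cells thus trade displacement for bias. No weighting rule has a better trade-off.

**Theorem 4.** Let $\mathcal W(\eta)$ be the set of weighting rules with $\sup_{\mathcal P}\mathsf D\le\eta$ in each pairing.

**(I)** Fix $\kappa>0$. There are $c,C>0$ such that, for all large $n$ and all $0\le\eta\le n^{-\kappa}$,
$$
c\,r_n(\eta)\le\inf_{\mathcal W(\eta)}\sup_{\mathcal P}E|B|\le C\,r_n(\eta),
$$
with $r_n$ as in (1). A procedure from Theorem 3 attains the upper bound.

**(II)** Let $q\ge4$ and $p>q/2$, and put $\eta_n^*=n^{-(2p-q)/(q(p-2))}$. There are rules in $\mathcal W(\eta_n)$ with $\sup_{\mathcal P}\sqrt nE|B|\to0$ if and only if $\eta_n/\eta_n^*\to\infty$. In that case calibrated matching provides such rules, and its uncorrected interval has limiting coverage $1-\alpha$ at every $P\in\mathcal P$.

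**Remark 4.1.** The class $\mathcal W(\eta)$ permits negative weights, but the optimal procedure has none. What governs the rate is the negative part of the *marginal* weights.

## 5 Conclusion

The restriction to three covariates applies to all monotone matching rules when bias must be uniformly negligible. It does not apply to Liu's class as a whole, and Theorem 4 gives the departure from monotonicity needed to remove it.

Three limitations remain. At $q=4$, our negative result concerns the worst case over a compact family, and we do not exhibit a fixed distribution for every rule. The rate (1) is for densities with no prescribed smoothness, so smoother densities may lower the threshold in Theorem 4, although Theorem 1 still applies to them. Finally, we do not claim that calibrated matching is semiparametrically efficient.

## References

Abadie, A. and G. W. Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

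Abadie, A. and J. L'Hour (2021). A penalized synthetic control estimator for disaggregated data. *Journal of the American Statistical Association* 116, 1817–1834.

Arbour, D., H. Parikh, B. Niknam, E. Stuart, K. Rudolph and A. Feller (2025). Regularizing extrapolation in causal inference. arXiv:2509.17180.

Balinski, M. L. and H. P. Young (1982). *Fair Representation*. Yale University Press.

Crandall, M. G. and L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society* 78, 385–390.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Deville, J.-C. and C.-E. Särndal (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association* 87, 376–382.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

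Harten, A., J. M. Hyman and P. D. Lax (1976). On finite-difference approximations and entropy conditions for shocks. *Communications on Pure and Applied Mathematics* 29, 297–322.

Holzmann, H. and A. Meister (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.

Liu, Y. (2026). Matched triple-differences: A framework for covariate adjustment. arXiv:2610.04223.

Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015, 9594–9617.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56, 229–237.

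Viel, S., L. Truquet and I. Yamane (2025). Convergence rate for nearest neighbour matching: Geometry of the domain and higher-order regularity. arXiv:2504.21633.

Wang, Y. and J. R. Zubizarreta (2023). Large sample properties of matching for balance. *Statistica Sinica* 33. arXiv:1905.11386.

# Appendix

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $H$, the rule, or $P\in\mathcal P$.

## A Examples of Monotone Rules

**Lemma 1.** The following rules have $D_i=0$ for every $i$.

(a) Unit-by-unit rules.

(b) Greedy matching without replacement, with a fixed metric, when $|\mathcal T|\le|\mathcal C|$. Treated units are processed in order of their indices, and ties are broken by index.

(c) The minimizer of $\sum_{i,j}\operatorname{cost}(X_i,X_j)w_{ij}+\sum_j\Psi(w_j)$ over $w_{ij}\ge0$ with unit row sums. Here $\Psi$ is convex and may take the value $+\infty$. The problems for $\mathcal T$ and $\mathcal T\setminus\{i\}$ must have finite minima and unique optimal column sums.

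Part (c) includes optimal pair matching, with $\Psi=0$ on $[0,1]$ and $\Psi=\infty$ elsewhere. For Euclidean or squared Euclidean cost, uniqueness holds almost surely: two matchings that use different comparison units have an atomless difference in cost.

On $\mathcal P_0$, the event $|\mathcal T|>|\mathcal C|$ has exponentially small probability. For large $n$, Theorem 1(I) therefore covers matching without replacement with any nonnegative weights on that event.

## B Auxiliary Lemmas

All lower bounds use $\mathcal C=\mathcal I_{01}$ and $\Delta Y=S\mu(X)+U$, so that $\tau=0$ and
$$
|B|\ge|N(\mu)|/n. \tag{5}
$$
Let $\gamma_Q,\phi_Q:\mathcal X\to\mathbb R^d$ be finitely many continuous functions with $\sum_Q\|\gamma_Q(x)\|\le1/50$. For $\theta=(\theta_Q)$ with $\|\theta_Q\|\le1$, use design (3) with $\sum_Q\theta_Q'\gamma_Q$ in place of $\theta'\gamma$. Then $0.08\le\pi_{11}\le0.12$, and the law of the comparison sample does not depend on $\theta$. Define
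$$
F_Q(\theta)=E_\theta N(\phi_Q)\in\mathbb R^d,\qquad R_Q(x,y)=\gamma_Q(x)'\{\phi_Q(y)-\phi_Q(x)\}.
$$

**Lemma 2.** (i) For every weighting rule, $F_Q$ is a polynomial in $\theta$, and
$$
\operatorname{div}_{\theta_Q}F_Q(\theta)=E_\theta\sum_{i\in\mathcal T}\frac1{\pi_{11}(X_i)}\sum_{j\in\mathcal C}K_{ij}R_Q(X_i,X_j).
$$

(ii) Let $\xi$ be uniform on the unit ball of $\mathbb R^d$, and let $F$ be a smooth vector field. Then
$$
E[\xi'F(\xi)]=E\bigl[\tfrac12(1-\|\xi\|^2)\operatorname{div}F(\xi)\bigr],\qquad E\bigl[\tfrac12(1-\|\xi\|^2)\bigr]=\frac1{d+2}.
$$

**Lemma 3.** Partition $\mathcal X$ into cells $Q$ of side $H$, and let $Q^0$ be the concentric cube of side $H/4$. With $d=q+2$, there are smooth $\gamma_Q,\phi_Q,\chi_Q$ supported in the interior of $Q$ such that:

(i) $0\le\chi_Q\le1$, $\chi_Q=1$ on $Q^0$, $\|\gamma_Q\|\le\chi_Q/50$ and $\|\phi_Q\|\le C$.

(ii) For a constant $c_0>0$, the trend $\mu_\xi=c_0H^p\sum_Q\xi_Q'\phi_Q$ satisfies Assumption 1(ii) whenever all $\|\xi_Q\|\le1$.

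(iii) For all $x$ and $y$,
$$
a\chi_Q(x)\min\{\|y-x\|^2/H^2,\,1\}\le R_Q(x,y)\le aq\chi_Q(x),
$$
and $R_Q(x,y)=a\chi_Q(x)$ if $y\notin Q$.

The last lemma concerns Step 1 of the procedure. Put $\nu=nH^q$ and
$$
e_i=\frac1H\Bigl\|\sum_jk_{ij}(X_j-X_i)\Bigr\|+\frac1{H^2}\sum_jk_{ij}\|X_j-X_i\|^2.
$$

**Lemma 4.** Suppose that $\nu\ge n^{\kappa'}$. Uniformly over $\mathcal P$, there is an event $\mathcal E$ with $P(\mathcal E^c)=O(n^{-A})$ for every $A$, such that the following hold for large $n$.

(i) On $\mathcal E$, every cell contains a comparison unit, $m_Q\le C\nu$, and $\sum_{i\in Q}\psi_i\psi_i'\succeq c\nu I$. Also, $\max_ie_i$ is bounded by a deterministic $o(1)$ sequence. These statements remain true after deleting any one unit.

(ii) $E[1_{\mathcal E}\sum_ie_i]\le Cnh^2/H^2$ and $E[1_{\mathcal E}\sum_{i,j}k_{ij}\|X_j-X_i\|]\le Cnh$.

(iii) There are variables $Z_j$ with bounded moments of each order such that, on $\mathcal E$, $v_j\le Z_j$. On $\mathcal E$, deleting comparison unit $j$ changes the Step 1 weights of at most $Z_j$ treated units, all in its own cell.

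## C Proof of Theorems

### Proof of Theorem 1

For the functions in Section 3.1, $\|\gamma\|\le1/50$ and $R(x,y)=a\|y-x\|^2$. For $r>0$, define
$$
A(r)=E_\theta\sum_{i\in\mathcal T}\ \sum_{j:\|X_j-X_i\|>r}\max(K_{ij},0).
$$
Separate the positive and negative marginal weights in Lemma 2(i). Since $1\le1/\pi_{11}\le13$ and $\|y-x\|^2\le q$,
$$
\operatorname{div}F(\theta)\ge a\{r^2A(r)-13qn\mathsf D\}. \tag{6}
$$
Let $m_i$ count the comparison units within distance $r$ of $X_i$. For every $\theta$ and $n\ge2$,
$$
E_\theta\bigl[|\mathcal T|\,1\{\mathcal C\ne\emptyset\}\bigr]\ge0.08\cdot0.3\,n\ge\frac n{50},\qquad E_\theta\sum_{i\in\mathcal T}m_i\le n^2(2r)^q. \tag{7}
$$
Choose $r$ by $(2r)^q=M/(20000\,n)$, with $M=1$ in part (I). We claim that $A(r)\ge n/100$.

In part (I), each treated unit with $m_i=0$ contributes at least one when $\mathcal C\ne\emptyset$. The claim follows from (7).

In part (II), condition on $\mathcal F$. The units outside $\mathcal C$ are independent, and each is treated with probability less than $1/2$. Let
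$$
\bar K_{ij}(x)=E[K_{ij}\mid\mathcal F,\,i\in\mathcal T,\,X_i=x].
$$
The conditional mean of $w_j$ given unit $i$ equals $1\{i\in\mathcal T\}\bar K_{ij}(X_i)$ plus an $\mathcal F$-measurable term. The variance of a function of independent variables is at least the sum of the variances of these conditional means. By Cauchy–Schwarz, a variable that vanishes with probability at least $1/2$ has variance at least half its second moment. Hence
$$
E_\theta\sum_{i\in\mathcal T}\sum_j\bar K_{ij}(X_i)^2\le2n\mathsf V\le2n/M.
$$
Another application of Cauchy–Schwarz gives
$$
E_\theta\sum_{i\in\mathcal T}\ \sum_{j:\|X_j-X_i\|\le r}K_{ij}\le\{n^2(2r)^q\}^{1/2}(2n/M)^{1/2}=\frac n{100}.
$$
Since the marginal weights of each treated unit sum to one, the claim again follows from (7).

For $c$ small enough, (6) now yields
$$
\operatorname{div}F(\theta)\ge c'n(M/n)^{2/q}\quad\text{for every }\theta, \tag{8}
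$$
where $c'$ depends only on $q$. Draw $\theta$ uniformly from the unit ball and take $\xi=\theta$. By (5) and Lemma 2(ii), the average of $E|B|$ is at least
$$
E[\theta'F(\theta)]/n\ge c'(M/n)^{2/q}/(q+3).
$$
This proves (I) and (II).

For (III), write $F_n$ for $F$ and fix $s$ with $1/2<s<1-2/q$. Apply Lemma 2(ii) and (8) on any ball of radius $\rho$ inside the unit ball. On that ball, $\sup\|F_n\|\ge c\rho n^{1-2/q}$, which exceeds $n^s$ for large $n$. Thus each open set
$$
\bigcup_{n\ge m}\{\theta:\|F_n(\theta)\|>n^s\}
$$
is dense. By Baire's theorem, some $\theta$ belongs to all of them. For a suitable coordinate vector $\xi$, the trend $\mu=\xi'\phi$ then has $|E_\theta N(\mu)|\ge n^s/\sqrt{q+1}$ infinitely often.

At this fixed distribution, replacing observation 1 changes $N(\mu)$ by at most
$$
\|\mu\|_\infty\Bigl(2+w_1+w_1^{(1)}+\sum_{j\in\mathcal C\setminus\{1\}}|w_j-w_j^{(1)}|\Bigr),
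$$
where a unit outside $\mathcal C$ has weight zero. The only exception is the event $\mathcal C\subset\{1\}$, which has exponentially small probability, and $|N(\mu)|\le Cn$ always. Assumption 2 and the Efron–Stein inequality give $\operatorname{Var}N(\mu)=O(n)$. Therefore $\sqrt n|B|\to\infty$ in probability along the subsequence. Both conclusions follow from (2). ∎

### Proof of Theorem 2

Use Lemma 3 with the smallest admissible number of cells $J=H^{-q}$ such that $J\ge C_0b_n$. The constant $C_0$ is chosen below, and $J=n^{o(1)}$. Draw $\theta$ uniformly from the cube $[-d^{-1/2},d^{-1/2}]^{dJ}$. Independently, draw $\xi$ uniformly from its vertices, and use the trend $\mu_\xi$.

Let $N^\ell\in\mathbb R^{dJ}$ collect the imbalances $N(\phi_Q)$ under rule $\ell$. The selected rule does not depend on $\xi$. Averaging over the signs in $\xi$ and using Jensen's inequality in (5),
$$
\sup_{\mathcal P}E|B|\ge cH^pn^{-1}E\min_\ell\|N^\ell\|_\infty. \tag{9}
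$$

Condition on a comparison sample with $1\le|\mathcal C|\le n/2$. This event is independent of $\theta$ and has probability tending to one. Given $\theta$, the vector $N^\ell$ is a sum of independent vectors with bounded coordinates. Its mean is $(n-|\mathcal C|)\Phi^\ell(\theta)/0.7$, where
$$
\Phi^\ell_Q(\theta)=\int\pi_{11}(x)\sum_jk^\ell_j(x)\{\phi_Q(X_j)-\phi_Q(x)\}\,dx.
$$
By Hoeffding's inequality, the expected largest deviation over all rules and coordinates is at most $n^{1/2+o(1)}$. Put $t_*=H^{q-2}h^2=n^{-2/q-o(1)}$. Since $2/q<1/2$, it suffices by (9) to find a constant $c_1>0$ such that, for each $\ell$,
$$
\Pr\{\|\Phi^\ell(\theta)\|_\infty\le c_1t_*\}\le2^{-b_n-1}. \tag{10}
$$

Fix $\ell$. The map $\Phi^\ell$ is affine. Write $A_{QQ'}$ for the blocks of its Jacobian, and let
$$
t_Q=\operatorname{tr}A_{QQ}=\int\sum_jk^\ell_j(x)R_Q(x,X_j)\,dx.
$$
At least $J/2$ cells contain at most $n/J$ comparison units. In such a cell, the balls of radius $h/16$ around these units cover volume at most $(H/8)^q$, which is at most half the volume of $Q^0$. Lemma 3(iii) gives $t_Q\ge ct_*$. The same lemma and the disjointness of the supports give
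$$
\sum_{Q'\ne Q}\|A_{Q'Q}\|\le C\int\chi_Q(x)\sum_{j\notin Q}k_j^\ell(x)\,dx\le Ct_Q.
$$

In each of these $J'\ge J/2$ cells, select a coordinate whose diagonal entry is at least $t_Q/d$. Condition on all other coordinates of $\theta$. Multiply each selected coordinate by its diagonal entry divided by $t_*$, and call the resulting vector $y$. Its coordinates are independent and have densities bounded by $C$. The selected components of $\Phi^\ell/t_*$ equal $\widetilde Ay+y_0$, where $\widetilde A$ has unit diagonal and $\|\widetilde A\|_F^2\le CJ'$.

Suppose that $\widetilde A$ has $k$ singular values above $1/2$. Then
$$
J'=\operatorname{tr}\widetilde A\le J'/2+\sqrt k\,\|\widetilde A\|_F,
$$
so $k\ge cJ$. The event in (10) confines the projection of $y$ on the corresponding right singular vectors to a fixed ball of radius $2c_1\sqrt J$. This ball has volume at most $(Cc_1)^k$.

By Rudelson and Vershynin (2015, Theorem 1.1), a $k$-dimensional orthogonal projection of independent variables with densities at most $L$ has density at most $(CL)^k$. The probability in (10) is therefore at most $(Cc_1)^k$. Choose $c_1$ to make this at most $2^{-k}$, and then $C_0$ to make $k\ge b_n+1$. ∎

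### Proof of Theorem 3

Treat each pairing separately. The weights are always nonnegative and sum to at most $n$. Hence $\mathcal E^c$ contributes $O(n^{-A})$, for every $A$, to all expectations below. We work on $\mathcal E$ with $n$ large.

If $f$ has a Lipschitz gradient on $Q$, Taylor's theorem gives, for $i\in Q$,
$$
\Bigl|\sum_jk_{ij}f(X_j)-f(X_i)\Bigr|\le\{H\|\nabla f\|_\infty+H^2\operatorname{Lip}(\nabla f)\}\,e_i. \tag{11}
$$
Put $\bar e_Q=\nu^{-1}\sum_{i\in Q}e_i=o(1)$. Applying (11) to the entries of $\psi$ and $\psi\psi'$ gives
$$
\|\beta\|+\Bigl\|\Gamma-\sum_{i\in Q}\psi_i\psi_i'\Bigr\|\le C\nu\bar e_Q.
$$
By Lemma 4(i),
$$
\Gamma\succeq c\nu I,\qquad \omega\le C\|\lambda\|\le C\bar e_Q=o(1). \tag{12}
$$
Thus calibration is carried out, both in the sample and after deleting any one unit.

*Bias.* In cell $Q$, let $f$ be $\mu_{gs}$ minus its Taylor polynomial of degree $\bar p$ at $z_Q$. Then
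$$
\|f\|_\infty\le CH^p,\qquad \|\nabla f\|_\infty\le CH^{p-1},\qquad \operatorname{Lip}(\nabla f)\le CH^{p-2}.
$$
The polynomial is balanced exactly, so the cell's contribution to $N(\mu_{gs})$ is
$$
\sum_{i\in Q}\Bigl\{\sum_jk_{ij}f(X_j)-f(X_i)\Bigr\}+\sum_{j\in Q}v_j(\lambda'\psi_j)f(X_j).
$$
By (11) and (12), its absolute value is at most $CH^p\sum_{i\in Q}e_i$. Lemma 4(i) gives $n_{11}\ge cn$, and Lemma 4(ii) then gives $E|B|\le Ch^2H^{p-2}$.

*Displacement.* Delete one unit and mark the resulting quantities with a superscript minus, setting $v_j^-=0$ for a deleted comparison unit. Only the cell of the deleted unit is affected. In that cell,
$$
w_j-w_j^-=(v_j-v_j^-)(1+\lambda'\psi_j)+v_j^-(\lambda-\lambda^-)'\psi_j, \tag{13}
$$
$$
\Gamma^-(\lambda-\lambda^-)=(\beta-\beta^-)-(\Gamma-\Gamma^-)\lambda.
$$
Since $\sum_{j\in Q}v_j^-\le C\nu$ and $\Gamma^-\succeq c\nu I$, the second term of (13) has $\ell_1$ norm at most
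$$
C\Bigl(\|\beta-\beta^-\|+\bar e_Q\sum_j|v_j-v_j^-|\Bigr). \tag{14}
$$
If treated unit $i$ is deleted, then $v_j-v_j^-=k_{ij}$, so the first term of (13) is nonnegative. Also $\|\beta-\beta^-\|\le Ce_i$ by (11). Hence $D_i\le C(e_i+\bar e_Q)$, and $\sum_iD_i\le C\sum_ie_i$. Lemma 4(ii) gives $\mathsf D\le Ch^2/H^2$.

*Assumption 2.* Condition (i) holds by construction. For (ii), equation (4) gives
$$
\sum_jw_{ij}\|X_j-X_i\|\le\sum_jk_{ij}\|X_j-X_i\|+\sqrt q\,H\omega.
$$
By (12) and Lemma 4(ii), its mean is $O(h+h^2/H)=O(h)$. For (iii), use $w_j\le2v_j\le2Z_j$.

For (iv), equations (13) and (14) show that deleting a treated unit changes the weights by at most $C$ in $\ell_1$. Deleting comparison unit $j$ changes $v$ by at most $2Z_j$ in $\ell_1$ and $\beta$ by at most $CZ_j$. It therefore changes $w$ by at most $CZ_j$. Compare the original and replaced samples with their common subsample, and apply Lemma 4(iii) to each.

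For Step 1 alone with $H=1$, apply (11) directly to $f=\mu_{gs}$ to obtain the bias bound. The verification of Assumption 2 is the same with $\lambda=0$. This rule is unit-by-unit, hence monotone. ∎

### Proof of Theorem 4

*Lower bound in (I).* Use Lemma 3 with $H\ge h$. Draw the $\theta_Q$ independently and uniformly from the unit ball, and use the trend $\mu_\theta$. By (5) and Lemma 2(ii),
$$
\sup_{\mathcal P}E|B|\ge\frac{c_0H^p}n\,E\sum_Q\tfrac12(1-\|\theta_Q\|^2)\operatorname{div}_{\theta_Q}F_Q(\theta). \tag{15}
$$
Let $(2r)^q=1/(100n)$, so that $r\le H$. Count the treated units in $Q^0$ for which $\mathcal C\ne\emptyset$ and no comparison unit lies within distance $r$. As in (7), their expected number is at least
$$
(H/4)^q\{n/50-n^2(2r)^q\}=n(H/4)^q/100
$$
for every $\theta$. By Lemma 3(iii), the positive marginal weights of each such unit contribute at least $ar^2/H^2$ to the sum in Lemma 2(i). Over all cells together, the negative marginal weights subtract at most $13aqn\eta$ in expectation. Substitution in (15) gives
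$$
\sup_{\mathcal P}E|B|\ge ac_0H^p\bigl(c_2h^2/H^2-7q\eta\bigr),
$$
where $c_2=c_2(q)>0$. Choose
$$
1/H=\bigl\lceil\max\{1,\ (14q\eta/c_2)^{1/2}/h\}\bigr\rceil.
$$
Then $H\ge h$ for large $n$, because $\eta\le n^{-\kappa}$. The bound is at least $ch^2H^{p-2}\ge c\,r_n(\eta)$.

*Upper bound in (I).* Let $C_1\ge1$ be the constant of Theorem 3 for $\kappa'=\min(1,\kappa q/2)$. If $\eta<C_1h^2$, use Step 1 alone with $H=1$. Its displacement is zero, and its bias is at most $Ch^2\le Cr_n(\eta)$.

Otherwise use calibrated matching with $1/H=\lfloor(\eta/C_1)^{1/2}/h\rfloor$. Then $nH^q\ge\eta^{-q/2}\ge n^{\kappa'}$. Theorem 3 gives $\mathsf D\le\eta$ and $E|B|\le Cr_n(\eta)$.

*Part (II).* The hypotheses imply $p>2$. Write
$$
\sqrt n\,r_n(\eta)=\bigl(n^{-(q-4)/(q(p-2))}+\eta/\eta_n^*\bigr)^{-(p-2)/2}.
$$
For $q\ge4$, this tends to zero exactly when $\eta/\eta_n^*\to\infty$. Fix $\kappa>0$ with $n^{-\kappa}/\eta_n^*\to\infty$.

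If $\eta_n/\eta_n^*$ is bounded along a subsequence, the lower bound in (I) applies along that subsequence. If the ratio diverges, apply the upper bound with $\min(\eta_n,n^{-\kappa})$. The resulting procedure satisfies Assumption 2 and $\sqrt nB=o_P(1)$, so (2) gives the coverage statement. ∎

## D Proof of Lemmas

### Proof of Lemma 1

In (a), $K_{ij}=k_j(X_i)\ge0$. Parts (b) and (c) use standard exchange arguments.

For (b), run the algorithm with and without unit $i$. Just after the turn of $i$, the second run has exactly one additional available unit. At each later turn, either both runs choose the same unit or the second run chooses its additional unit. In both cases it again has exactly one additional available unit. The final sets of used units are therefore nested.

For (c), let $W$ and $W^-$ be optimal matrices with and without $i$, extending $W^-$ by a zero row. View $W-W^-$ as a flow on the bipartite graph. Positive entries run from treated to comparison units, and negative entries run the other way. Flow is conserved at every treated unit except $i$, and no arc enters $i$.

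Suppose that $w_j<w_j^-$. Flow decomposition gives a directed path from $j$ to a comparison unit $j'$ with $w_{j'}>w_{j'}^-$. This path avoids $i$. Subtract a small amount of its flow from $W$ and add it to $W^-$. Both matrices stay nonnegative and keep their row sums, and their total linear cost is unchanged. Their column sums move toward each other at $j$ and $j'$, so convexity shows that the total penalty does not increase. Both new matrices are therefore optimal, which contradicts uniqueness of the column sums. ∎

### Proof of Lemma 2

The expectation $F_Q(\theta)$ integrates $N(\phi_Q)$ against a product of $n$ densities that are affine in $\theta$. It is thus a polynomial. Differentiating factor $i$ in coordinate $l$ of $\theta_Q$ replaces that factor by
$$
\gamma_{Q,l}(x)\bigl[1\{(G_i,S_i)=(1,1)\}-1\{(G_i,S_i)=(1,0)\}\bigr].
$$
A unit in $\mathcal I_{10}$ does not enter the pairing with $\mathcal I_{01}$. Relabeling it as treated therefore changes $N(\phi_{Q,l})$ by
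$$
\sum_jK_{ij}\{\phi_{Q,l}(X_j)-\phi_{Q,l}(X_i)\}.
$$
Sum over $i$ and $l$, and multiply and divide by $\pi_{11}(X_i)$. This gives (i).

For (ii), apply the divergence theorem to $\frac12(1-\|\xi\|^2)F(\xi)$, which vanishes on the sphere. The second identity follows from $E\|\xi\|^2=d/(d+2)$. ∎

### Proof of Lemma 3

Take smooth functions $\chi$ and $\zeta$ with values in $[0,1]$. Let $\chi$ equal one on $[-1/8,1/8]^q$ and vanish outside $[-1/4,1/4]^q$. Let $\zeta$ equal one on $[-1/4,1/4]^q$ and vanish outside $[-3/8,3/8]^q$. With $u=(x-z_Q)/H$ and $v=(y-z_Q)/H$, set
$$
\chi_Q(x)=\chi(u),\qquad \gamma_Q(x)=a\chi(u)(1,-2u,\|u\|^2),\qquad \phi_Q(y)=\zeta(v)(\|v\|^2-1,v,1).
$$
Part (i) follows because $\|(1,-2u,\|u\|^2)\|\le3q$ on the support of $\chi$. Part (ii) follows by scaling, since the supports of different $\phi_Q$ are at least $H/4$ apart. Finally, direct multiplication gives
$$
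R_Q(x,y)=a\chi(u)\{\zeta(v)\|v-u\|^2+1-\zeta(v)\}.
$$
The expression in braces is a convex combination of $\|v-u\|^2$ and $1$. Moreover, $\|v-u\|^2\le q$ whenever $\chi(u)\zeta(v)>0$. This proves (iii). ∎

### Proof of Lemma 4

Distances in the following definitions use the sup norm. For $i\in Q$, let $\delta_i$ be the distance from $X_i$ to $\partial Q$. Let $\rho_i$ be the largest of the $2^q$ orthant distances, with $\rho_i=\infty$ if an orthant is empty. Let $\rho_i'$ be the distance to the nearest comparison unit in $Q$, or $H$ if there is none. Put
$$
s_i=\max\{\min(\rho_i,\delta_i),\,\rho_i'\}\le H.
$$
If $Q$ contains a comparison unit, all matches of $i$ lie in $Q$ within distance $s_i$. Deleting a comparison unit that is farther away, or outside $Q$, leaves these matches unchanged.

Suppose that $s_i\ge t$. Then there is no comparison unit in one of the following sets: an open orthant cube of side $t$ at $X_i$ that lies inside $Q$, or the set $\{y\in Q:\|y-X_i\|_\infty<t\}$. Each of these sets contains an open cube of side $t$. Conditionally on any fixed number of observations that include $i$, it follows for large $n$ that
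$$
P(s_i\ge t)\le Ce^{-c(t/h)^q}. \tag{16}
$$

*Part (i).* Let $\ell_n=h\log^2n$, so that $\ell_n/H\to0$. Define $\mathcal E$ by two requirements. First, every axis-parallel cube of side $\ell_n$ in $\mathcal X$ contains at least two comparison units. Second, every cell satisfies the stated bounds on $m_Q$ and $\sum_{i\in Q}\psi_i\psi_i'$.

Apply a Chernoff bound on a grid with mesh between $\ell_n/4$ and $\ell_n/2$. The first requirement then fails with probability at most $Cne^{-c\log^2n}$. For the second, $Em_Q\le\nu/\epsilon$. The mean of $\sum_{i\in Q}\psi_i\psi_i'$ is at least $\epsilon\nu$ times the positive definite Gram matrix of the monomials on $[-1/2,1/2]^q$. Bernstein's inequality for each entry bounds the failure probability by $Cne^{-c\nu}$.

On $\mathcal E$ we have $s_i\le2\ell_n$, even after one deletion. Hence $e_i\le C\ell_n/H$. One deletion changes the treated Gram matrix by $O(1)$, so its lower bound persists with a smaller constant.

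*Part (ii).* The first term of $e_i$ vanishes when $\rho_i<\delta_i$. Thus, on $\mathcal E$,
$$
e_i\le qs_i^2/H^2+\sqrt q\,(s_i/H)\,1\{s_i\ge\delta_i\}.
$$
By (16), $E[s_i^2\mid X_i]\le Ch^2$. Cauchy–Schwarz then gives
$$
E[s_i1\{s_i\ge\delta_i\}\mid X_i]\le Che^{-c(\delta_i/h)^q}.
$$
The points within distance $t$ of a cell boundary have total volume at most $2qt/H$. The last bound therefore integrates to at most $Ch^2/H$. This proves the bound on $\sum_ie_i$. The other bound follows from $Es_i\le Ch$.

*Part (iii).* Let $Z_j$ count the treated units $i$ with $\|X_i-X_j\|_\infty\le s_i$. The first paragraph of the proof gives the deterministic claims. For the moments, take distinct treated units $i_1,\dots,i_m$ at distances $t_1,\dots,t_m$ from $X_j$. By (16), the conditional probability that all are counted is at most
$$
C\min_le^{-c(t_l/h)^q}\le C\prod_{l=1}^me^{-(c/m)(t_l/h)^q}.
$$
Its integral over their locations is $O(h^{qm})=O(n^{-m})$. Summing over at most $n^m$ tuples shows that every factorial moment of $Z_j$ is bounded. ∎
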